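\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\MAXkSAT}{\mathrm{MAX}\textrm{-}k\textrm{-}\mathrm{SAT}}
\newcommand{\MAXEkSAT}{\mathrm{MAX}\textrm{-}\mathrm{E}k\textrm{-}\mathrm{SAT}}
\newcommand{\MAXCSP}{\mathrm{MAXCSP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Dd}{\mathcal{D}}

\begin{document}

\title{The Exact Exponent of Random Sampling for $\MAXkSAT$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki (SOSA 2026) showed that the best of $2^{\gamma n}$ random assignments, for a suitable $\gamma<1$, is a $(1-\eps)$-approximation for $\MAXkSAT$. We determine the optimal worst-case exponent $\gamma$ for fixed $k\ge3$ and fixed $\eps$. When all clauses have exactly $k\ge4$ literals, this exponent is discontinuous in $\eps$. For $k=4$, polynomially many samples achieve ratio $15/16$, but ratio $15/16+\omega(1/n)$ requires more than $2^{0.378n}$ samples. In general there are $\lfloor k/2\rfloor-1$ such thresholds. For fixed $\gamma$ away from them, $2^{\gamma n}$ samples achieve worst-case ratio $1-2^{-k}+\Theta(n^{-j})$, where $j$ is the number of thresholds above $\gamma$. The lower bounds are unconditional, hold for satisfiable unweighted formulas, and apply to every algorithm that chooses its candidate assignments independently of the formula.
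\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
In $\MAXEkSAT$ every clause has exactly $k$ literals, on distinct variables, so a random assignment achieves approximation ratio $1-2^{-k}$ in expectation. H{\aa}stad~\cite{Has01} proved that for $k\ge3$ it is NP-hard to improve this ratio by a constant. Moderately exponential algorithms with ratio $1-\eps$ were given in~\cite{ACW20,EPT14,Hir03}. In 2025, Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki~\cite{B+26} found that drawing many random assignments and keeping the best one is already such an algorithm. Its cost is governed by an extremal question: how few near-optimal assignments can an instance have? We answer this question up to polynomial factors.

\paragraph{Previous bounds for sampling.}
Let $f$ be an instance with $n$ Boolean variables and positively weighted constraints of total weight $w$. Write $\Ww(f,z)$ for the weight satisfied by $z\in\{0,1\}^n$, and $w^\ast$ for its maximum. Define
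\[
\Nn(f,\eps)=\#\{z:\Ww(f,z)\ge(1-\eps)w^\ast\},\qquad
\Dd(f,\eps)=\#\{z:\Ww(f,z)\ge w^\ast-\eps w\}.
\]
Sampling finds a $(1-\eps)$-approximation after $2^n/\Nn(f,\eps)$ trials on average. Throughout, $H$ is the binary entropy function, and $O^\ast,\Omega^\ast,\Theta^\ast$ hide factors polynomial in $n$.

For $\MAXkSAT$, where clauses have at most $k$ literals, Ref.~\cite{B+26} proves
\[
\Nn(f,\eps)=\Omega^\ast\bigl(2^{\frac12H(\frac{\eps}{2k})n}\bigr).
\]
It derives this from a bound on $\Dd(f,\eps)$ for weighted $\MAXCSP$, and it tabulates better exponents for $\MAXEkSAT$.

In 2026, Gharibian, Le Gall, Mataraarachchi and Tamaki~\cite{GLMT26} proved a bound of the same shape for local Hamiltonians. They also showed that the instance consisting of all conjunctions of $k$ negated variables has $\Dd(f,\eps)=2^{H(1-(1-\eps)^{1/k})n+o(n)}$ for $\eps<1/2$ \cite[Proposition~3.11]{GLMT26}. For general constraints of arity $k$, the logarithm of the minimum count was therefore known up to a constant factor. To our knowledge the exact exponent was not known, for general constraints or for clauses.

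\paragraph{Our results.}
Our main results concern $\MAXEkSAT$. Let $N_k(n,\eps)$ be the minimum of $\Nn(f,\eps)$ over its weighted instances with $n$ variables, and put
\[
\varphi_\lambda(p)=(1-\lambda)\,p(1-p)^{k-1}+\lambda\,p^k .
\]

\begin{theorem}\label{th:exponent}
Fix $k\ge3$ and $0<\eps<2^{-k}$. Let $\lambda$ be the least number in $[0,1]$ such that $\varphi_\lambda\ge\eps$ on $[1/2,1]$. Then $\varphi_\lambda(r)=\eps$ has a unique solution $r\in(0,1/2)$, and
\[
N_k(n,\eps)=\Theta^\ast\bigl(2^{H(r)n}\bigr).
\]
\end{theorem}

The worst-case number of samples is thus $\Theta^\ast(2^{(1-H(r))n})$. For $k=3$ and $\eps=0.1$ the exponent is about $0.349$, while the bound in~\cite{B+26} is $0.892$ (see \cref{table}).

One might expect the exponent to tend to $0$ as $\eps$ approaches $2^{-k}$. This happens for $k=3$, but for no larger $k$. To describe what happens instead, define the \emph{advantage} of $2^t$ samples as
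\[
\Delta_k(n,t)=\sup\bigl\{\Delta\le2^{-k}:\ N_k(n,2^{-k}-\Delta)\ge2^{n-t}\bigr\}.
\]
Up to a constant factor in the number of samples, $1-2^{-k}+\Delta_k(n,t)$ is the ratio that $2^t$ samples guarantee with constant probability.

\begin{theorem}\label{th:stairs}
Fix $k\ge3$ and let $s=\lfloor k/2\rfloor$. There are constants $1>\gamma_1>\dots>\gamma_s=0$, depending only on $k$, such that the following holds for every fixed $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_1$, then $\Delta_k(n,\gamma n)=\Theta(1)$.
\item[(b)] If $\gamma_{j+1}<\gamma<\gamma_j$ with $1\le j<s$, then $\Delta_k(n,\gamma n)=(C_{k,\gamma}+o(1))\,n^{-j}$ for a constant $C_{k,\gamma}>0$.
\end{enumerate}
\end{theorem}

\cref{sec:vanishing} identifies both $\gamma_j$ and $C_{k,\gamma}$. For $k=4$ the only positive threshold is
\[
\gamma_1=1-H\Bigl(\frac{5-\sqrt{22}}2\Bigr)\approx0.3783 .
\]
For $k=6$ the advantage jumps from order $n^{-2}$ to order $n^{-1}$ at $\gamma_2\approx0.230$, and to a constant at $\gamma_1\approx0.804$. For large $k$ we have $\gamma_1=1-\Theta(k2^{-k})$, so any constant advantage costs almost as much as exhaustive search.

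With subexponentially many samples, the form of the answer depends on the parity of $k$.

\begin{theorem}\label{th:subexp}
Fix $k\ge3$, and let $t=t(n)$ satisfy $t\ge3k\log_2n$ and $t=o(n)$. Then
\[
\Delta_k(n,t)=
\begin{cases}
\Theta\bigl(t/n^{k/2}\bigr)&\text{if $k$ is even,}\\
\Theta\bigl(t^{3/2}/n^{k/2}\bigr)&\text{if $k$ is odd.}
\end{cases}
\]
\end{theorem}

We also find the exact exponents for $\MAXCSP$ and $\MAXkSAT$ (\cref{th:csp}). These two cases are much easier.

The hard formulas in \cref{th:exponent,th:stairs,th:subexp} are satisfiable and unweighted, and have no repeated clauses. They also rule out better sampling distributions. Negate a uniformly random subset of the variables of a hard formula $f$. A list of $T$ assignments chosen independently of this subset then contains a $(1-\eps)$-approximation with probability at most $T\,\Nn(f,\eps)/2^n$. Hence no list chosen independently of the input does better in the worst case than uniform samples, up to a constant factor in its length.

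\paragraph{Relation with prior work.}
Our lower bounds do not apply to algorithms that use the formula to choose their candidates. Indeed, recent preprints solve $\MAXkSAT$ exactly in time $O^\ast(2^{(1-\delta_k)n})$ with $\delta_k>0$~\cite{ALPPW26}, and report subexponential time for sparse instances \cite[Proposition~3.11]{Maj26}. The advantage over a random assignment that is attainable in polynomial time was studied by H{\aa}stad and Venkatesh~\cite{HV04}.

Counting perturbations of an optimal assignment is the idea of~\cite{B+26}. Random perturbations with an averaging argument appear in~\cite{GLMT26} and in the work of Le Gall and Tamaki~\cite{LT26}. Averaging over Hamming spheres is the symmetrization of Minsky and Papert~\cite{MP69}. Our hard formulas come from a standard planted model, in which the distribution of the number of true literals is tuned to hide the solution~\cite{AJM05,FPV13,JMS07}. The distributions that turn out to be extremal are principal representations in the sense of the classical moment problem~\cite{KS66}. That theory was applied to bits with limited independence in~\cite{BGP12,PYY08}; we prove the version we need in \cref{lem:extremal}.

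\section{Exact Exponent for \texorpdfstring{$\MAXCSP$}{MAXCSP}}\label{sec:csp}

From now on $n$ is sufficiently large, and implicit constants may depend on the fixed parameters. We write $|z|$ for the Hamming weight of $z$. We use the standard estimates
\[
\binom nd\ge\frac{2^{H(d/n)n}}{n+1}\qquad\text{and, for $d\le n/2$,}\qquad\sum_{i\le d}\binom ni\le2^{H(d/n)n}.
\]
As in~\cite{B+26}, $\ell$ denotes the sum over all constraints of arity times weight, so $\ell/w$ is the average arity. The next theorem gives the optimal forms of Theorems~2 and~1 of~\cite{B+26}.

\begin{theorem}\label{th:csp}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\alpha=A+\vartheta$, where $A\ge1$ is an integer and $0\le\vartheta<1$. Put $\phi(p)=1-(1-p)^A(1-\vartheta p)$. Fix $0<\eps\le\phi(1/2)$, and let $r\in(0,1/2]$ solve $\phi(r)=\eps$. The minimum of $\Dd(f,\eps)$ over weighted $\MAXCSP$ instances with $\ell/w\le\alpha$ is $\Theta^\ast(2^{H(r)n})$.
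\item[(b)] Fix $0<\eps\le1/2$. For every $k\ge1$, the minimum of $\Nn(f,\eps)$ over $\MAXkSAT$ instances is $\Theta^\ast(2^{H(\eps)n})$.
\end{enumerate}
\end{theorem}

For larger $\eps$ both minima are $\Theta^\ast(2^n)$, by monotonicity. All our lower bounds on counts use the following form of Markov's inequality.

\begin{lemma}\label{lem:markov}
If $X$ takes values in $[0,1]$ and $\E X\le\eps-\eta$ with $0<\eta\le1$, then $\Pr[X\le\eps]\ge\eta$.
\end{lemma}
\begin{proof}
We may assume $\eps<1$. Then $\Pr[X>\eps]\le(\eps-\eta)/\eps\le1-\eta$.
\end{proof}

\begin{proof}[Proof of \cref{th:csp}]
Let $z^\ast$ be optimal, and obtain $z$ by flipping a uniformly random set of $d$ variables.

(a) This set meets a given set of $i$ variables with probability $g_d(i)=1-\binom{n-i}d/\binom nd$. The increments $g_d(i+1)-g_d(i)=\binom{n-i-1}{d-1}/\binom nd$ are nonnegative and nonincreasing. So the piecewise linear extension of $g_d$ is nondecreasing and concave. Moreover $g_d(\alpha)=\phi(d/n)+O(1/n)$, uniformly in $d$.

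Let $X$ be the fraction of the total weight carried by constraints that contain a flipped variable. Then $\Ww(f,z)\ge w^\ast-Xw$, and Jensen's inequality gives $\E X\le g_d(\alpha)$. Since $\phi'(r)>0$, this is at most $\eps-1/n$ for $d=\lfloor rn\rfloor-B$ with $B$ a large constant. \cref{lem:markov} gives $\Dd(f,\eps)\ge\frac1n\binom nd=\Omega^\ast(2^{H(r)n})$.

For the matching example we mix two of the instances of~\cite{GLMT26}. Spread weight $1-\vartheta$ evenly over all conjunctions of $A$ negated variables, and weight $\vartheta$ over those of $A+1$ negated variables. Then $\ell/w=\alpha$, and an assignment $z$ loses exactly $g_{|z|}(\alpha)$. A loss of at most $\eps$ forces $|z|\le rn+O(1)$.

(b) Let $Xw^\ast$ be the weight of the clauses satisfied by $z^\ast$ but not by $z$. Choose one true literal in each clause satisfied by $z^\ast$. The clause can fail only if that literal is flipped, so $\E X\le d/n$. Now apply \cref{lem:markov} with $d=\lfloor\eps n\rfloor-1$. The unit clauses $\bar x_1,\dots,\bar x_n$ give a matching example.
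\end{proof}

\section{General Reduction for \texorpdfstring{$\MAXEkSAT$}{MAX-Ek-SAT}}\label{sec:reduction}

Fix $k\ge3$ for the rest of the paper. A \emph{profile} is a probability vector $a=(a_0,\dots,a_k)$ with $a_0=0$. It describes the distribution of the number $J$ of true literals in a satisfied clause. Let $v_a(d)$ be the probability that a clause with $J\sim a$ true literals becomes false when a uniformly random set of $d$ of the $n$ variables is flipped. The next lemma reduces our extremal question to one about profiles.

\begin{lemma}\label{lem:reduction}
Let $m=\binom nk$.
\begin{enumerate}
\item[(a)] For every weighted instance $f$ there is a profile $a$ such that $\Nn(f,\eps)\ge\eta\binom nd$ whenever $v_a(d)\le\eps-\eta$ and $0<\eta\le1$.
\item[(b)] For every profile $a$ and every $t\ge1$ there is an unweighted formula with $m$ distinct clauses, satisfied by $0^n$, with the following property. Fewer than $2^{n-t-1}$ assignments $z$ violate less than a $v_a(|z|)-\sqrt{t/m}$ fraction of its clauses.
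\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z^\ast$ be optimal. For $J\ge1$, let $a_Jw^\ast$ be the weight of the clauses with exactly $J$ true literals under $z^\ast$. Take $z$ uniformly at distance $d$ from $z^\ast$, and let $Xw^\ast$ be the weight of the clauses satisfied by $z^\ast$ but not by $z$. Then $\Ww(f,z)\ge(1-X)w^\ast$ and $\E X=v_a(d)$. Apply \cref{lem:markov}.

(b) Independently for each set of $k$ variables, draw $J\sim a$ and form the clause on this set in which a uniformly random $J$-subset is negated. For fixed $z$, the violated fraction is an average of $m$ independent indicators. By symmetry its mean is $v_a(|z|)$. By Hoeffding's inequality, it falls more than $\sqrt{t/m}$ below its mean with probability at most $e^{-2t}<2^{-t-1}$. So the expected number of such $z$ is less than $2^{n-t-1}$.
\end{proof}

We need a precise expression for $v_a$. If the variables were flipped independently with probability $p$, the failure probability would be
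\[
u_a(p)=\sum_Ja_J\,p^J(1-p)^{k-J}.
\]
In terms of the correlation $\rho=1-2p$, define
\[
U_a(\rho)=2^ku_a\Bigl(\frac{1-\rho}2\Bigr)-1=\sum_Ja_J(1-\rho)^J(1+\rho)^{k-J}-1=\sum_{i=1}^kc_i(a)\rho^i .
\]
Since $a_0=0$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^kc_i(a)=U_a(1)=-1 .
\end{equation}

Let $y\in\{\pm1\}^k$ have $J\sim a$ entries equal to $-1$, in uniformly random positions. Then $1+U_a(\rho)=\E\prod_l(1+\rho y_l)$, so $c_i(a)=\binom ki\E[y_1\cdots y_i]$. Independently, let $x\in\{\pm1\}^n$ have $d$ entries equal to $-1$, in uniformly random positions. A clause on the first $k$ variables fails when exactly its true literals are flipped. The indicator of this event is $2^{-k}\prod_{l\le k}(1+x_ly_l)$. Therefore
\begin{equation}\label{eq:V}
2^kv_a(d)-1=V_a(\rho):=\sum_{i=1}^kc_i(a)K_i(\rho),\qquad\rho=1-\frac{2d}n,
\end{equation}
where $K_i(\rho)=\E[x_1\cdots x_i]$. We call the numbers $1-2d/n$, for $0\le d\le n$, \emph{grid points}.

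Multiplying $x_1\cdots x_i$ by $\sum_lx_l=n\rho$ gives $n\rho K_i=iK_{i-1}+(n-i)K_{i+1}$. This extends $K_i$ to a polynomial, the normalized Krawtchouk polynomial. The rescaled polynomials $h_i(\sigma)=n^{i/2}K_i(\sigma/\sqrt n)$ satisfy
\[
h_0=1,\qquad h_1=\sigma,\qquad\sigma h_i=ih_{i-1}+(1-i/n)h_{i+1}.
\]
Without the factor $1-i/n$, this is the recurrence of the monic Hermite polynomials $\He_i$. Hence
\begin{equation}\label{eq:hermite}
\text{$h_i$ has the degree and parity of $\He_i$, and their coefficients differ by $O(1/n)$.}
\end{equation}
In particular $K_i(\rho)=\rho^i+O(1/n)$ on $[-1,1]$. So, uniformly in $a$ and $d$,
\begin{equation}\label{eq:uv}
v_a(d)=u_a(d/n)+O(1/n).
\end{equation}

\section{Application to Constant Advantage}\label{sec:constant}

We now prove \cref{th:exponent}. For $0<p<1$ the map $J\mapsto p^J(1-p)^{k-J}$ is convex. Thus every profile satisfies
\begin{equation}\label{eq:convex}
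u_a(p)\le\varphi_{\lambda(a)}(p),\qquad\text{where }\lambda(a)=\sum_Ja_J\frac{J-1}{k-1},
\end{equation}
with equality when $a$ is supported on $\{1,k\}$. Put
\[
\psi(p)=\frac{\partial\varphi_\lambda(p)}{\partial\lambda}=p^k-p(1-p)^{k-1}.
\]
This function is negative on $(0,1/2)$ and positive on $(1/2,1]$, and $|\psi|\le1$.

\begin{lemma}\label{lem:roots}
Let $\eps$ and $\lambda$ be as in \cref{th:exponent}. Then $0<\lambda<1$. The roots of $\varphi_\lambda-\eps$ in $(0,1)$ are a simple root $r<1/2$ and a double root $q>1/2$, and they satisfy $r\le1-q$.
\end{lemma}
\begin{proof}
We have $\varphi_0(1)=0$, while $\varphi_1\ge2^{-k}>\eps$ on $[1/2,1]$. So $0<\lambda<1$, and by minimality $\varphi_\lambda(q)=\eps$ for some $q\in[1/2,1]$. Here $q\ne1/2$ because $\varphi_\lambda(1/2)=2^{-k}$, and $q\ne1$ because $\varphi_\lambda'(1)=k\lambda>0$. Thus $q$ is an interior minimum, hence a multiple root. Since $\varphi_\lambda(0)=0$, there is also a root $r\in(0,1/2)$.

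With $x=p/(1-p)$,
\[
\frac{\varphi_\lambda(p)-\eps}{(1-p)^k}=(1-\lambda)x+\lambda x^k-\eps(1+x)^k .
\]
Only the coefficients of $x$ and $x^k$ can be positive, so there are at most three sign changes. By Descartes' rule of signs, $r$ is simple, $q$ is double, and there are no other roots in $(0,1)$.

Since $\varphi_\lambda<\eps$ on $[0,r)$, it remains to show that $\varphi_\lambda(1-q)\ge\varphi_\lambda(q)$. Put $\xi=(1-q)/q\in(0,1)$. The equation $\varphi_\lambda'(q)=0$ reads $k\lambda=(1-\lambda)\xi^{k-2}(k-1-\xi)$, which gives
\[
\varphi_\lambda(1-q)-\varphi_\lambda(q)=(1-\lambda)q^k\xi\left[1-\xi^{k-2}-\xi^{k-3}(k-1-\xi)\,\frac{1-\xi^k}k\right].
\]
For $k=3$ the bracket equals $(1-\xi)^3(1+\xi)/3$. For $k\ge4$, the function $\xi^{k-3}(k-1-\xi)$ increases on $[0,1]$ to the value $k-2$, and $\frac{1-\xi^k}k\le\frac{1-\xi^{k-2}}{k-2}$. In both cases the bracket is nonnegative.
\end{proof}

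\begin{proof}[Proof of \cref{th:exponent}]
\emph{Every instance has many good assignments.} By \cref{eq:uv}, there is a constant $C$ such that $|v_a(d)-u_a(p)|\le C/n$ whenever $|d-pn|\le1$. Let $a$ be the profile given by \cref{lem:reduction}(a), and put $A=(C+1)/\psi(q)$.

If $\lambda(a)\le\lambda-A/n$, take $p=q$. Then \cref{eq:convex} gives $u_a(p)\le\eps-(C+1)/n$. Otherwise take $p=r-B/n$. Since $\varphi_\lambda'(r)>0$, a large constant $B$ gives
\[
u_a(p)\le\varphi_\lambda(p)+A/n\le\eps-(C+1)/n .
\]
In both cases $d=\lfloor pn\rfloor$ satisfies $v_a(d)\le\eps-1/n$. \cref{lem:roots} gives $H(q)\ge H(r)$, so in both cases $\Nn(f,\eps)\ge\frac1n\binom nd=\Omega^\ast(2^{H(r)n})$.

\emph{A formula with few good assignments.} Let $\lambda'=\lambda+A'/n$, with $A'$ a constant chosen below. Apply \cref{lem:reduction}(b) with $a_1=1-\lambda'$, $a_k=\lambda'$ and $t=n$. There are no exceptional assignments, and $\sqrt{n/m}=O(1/n)$ since $k\ge3$. So if $z$ is a $(1-\eps)$-approximation, then $p=|z|/n$ satisfies
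\begin{equation}\label{eq:good}
\varphi_\lambda(p)+A'\psi(p)/n\le\eps+C'/n,
\end{equation}
where $C'$ does not depend on $A'$.

Fix $p_1\in(1/2,q)$ and choose $A'>C'/\min_{[p_1,1]}\psi$. Then \cref{eq:good} fails on $[p_1,1]$. On $[r,p_1]$, \cref{lem:roots} gives $\varphi_\lambda(p)\ge\eps+c(p-r)$ for some constant $c>0$. Hence \cref{eq:good} forces $|z|\le rn+O(1)$, and $\Nn(f,\eps)=O^\ast(2^{H(r)n})$.
\end{proof}

\cref{table} compares the resulting exponents with those of~\cite{B+26}. By \cref{th:stairs}, the limit of the exponent as $\eps\uparrow2^{-k}$ is $\gamma_1$.

\begin{table}[ht]
\centering
\caption{Exponent of the number of samples needed for ratio $1-\eps$ on $\MAXEkSAT$, rounded to three decimals.}\label{table}
\medskip
\begin{tabular}{|c|l|c|c|}
\hline
$k$&Error&Upper bound of \cite[Table~1]{B+26}&Exact value $1-H(r)$\\\hline
3&$\eps\uparrow1/8$&0.874&0\\
&$\eps=0.1$&0.892&0.349\\
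&$\eps=0.05$&0.935&0.673\\
&$\eps=0.01$&0.982&0.917\\\hline
4&$\eps\uparrow1/16$&0.935&0.378\\
&$\eps=0.05$&0.945&0.620\\
&$\eps=0.01$&0.985&0.916\\\hline
5&$\eps\uparrow1/32$&0.967&0.651\\
&$\eps=0.01$&0.987&0.914\\\hline
6&$\eps\uparrow1/64$&0.983&0.804\\\hline
\end{tabular}
\end{table}

\section{Application to Vanishing Advantage}\label{sec:vanishing}

This section proves \cref{th:stairs,th:subexp}. The idea is as follows. The number of samples limits their correlation with the planted assignment to some interval $[-R,R]$. If $U_a\ge0$ on this interval, then to leading order no sample beats the random value. The remaining advantage comes from the difference between $V_a$ and $U_a$. It has order $n^{-j}$ when $U_a$ vanishes to order $2j$ at $0$. A higher order of vanishing is possible only on a shorter interval, and this produces the thresholds.

For $R\ge1/n$, define
\[
\delta_n(R)=\min_a\ \max\{-V_a(\rho):\ \rho\text{ a grid point in }[-R,R]\},
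\]
where the minimum is over all profiles.

\begin{lemma}\label{lem:delta}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] If $\binom nd\ge n^k2^{n-t}$ whenever $|1-2d/n|\le R$, then $\Delta_k(n,t)\ge2^{-k}\delta_n(R)-n^{-k}$.
\item[(b)] If $\sum_{d:\,|1-2d/n|>R}\binom nd\le2^{n-t-1}$, then $\Delta_k(n,t)\le2^{-k}\delta_n(R)+\sqrt{t/\binom nk}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \cref{eq:V}, every profile has $v_a(d)\le2^{-k}(1-\delta_n(R))$ for some $d$ with $|1-2d/n|\le R$. Apply \cref{lem:reduction}(a) with $\eta=n^{-k}$.

(b) Apply \cref{lem:reduction}(b) to a profile attaining $\delta_n(R)$. Let $\eps<2^{-k}(1-\delta_n(R))-\sqrt{t/m}$. Every $(1-\eps)$-approximation $z$ is either exceptional or has $\bigl|1-2|z|/n\bigr|>R$. So there are fewer than $2^{n-t}$ of them.
\end{proof}

The next lemma shows that a small advantage forces the low-order coefficients to be small. Recall that under the standard Gaussian measure, $\He_i$ has mean $0$ for $i\ge1$, and $\He_i^2$ has mean $i!$.

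\begin{lemma}\label{lem:small}
There is a constant $L$ such that the following holds for all large $n$. If a profile $a$ has $V_a\ge-\delta$ at all grid points in $[-L/\sqrt n,L/\sqrt n]$, then $|c_i(a)|\le2L\,\delta\,n^{i/2}$ for $1\le i\le k$. In particular $\delta>0$.
\end{lemma}
\begin{proof}
For a unit vector $\beta\in\mathbb R^k$, the polynomial $\sum_{i=1}^k\beta_i\He_i$ is nonzero and has Gaussian mean $0$, so it is negative somewhere. The increasing open sets
\[
\Bigl\{\beta:\ \min_{|\sigma|\le L}\sum_i\beta_i\He_i(\sigma)<-1/L\Bigr\},\qquad L=1,2,\dots,
\]
therefore cover the unit sphere. By compactness one of them contains it. Fix this $L$.

Now put $\beta_i=c_i(a)n^{-i/2}$, so that $V_a(\sigma/\sqrt n)=\sum_i\beta_ih_i(\sigma)$. In the variable $\sigma$ the grid has spacing $2/\sqrt n$. By \cref{eq:hermite}, for large $n$ some grid point with $|\sigma|\le L$ has $V_a\le-\|\beta\|/(2L)$. Hence $\|\beta\|\le2L\delta$. Finally, $\beta\ne0$ by \cref{eq:sum}.
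\end{proof}

\paragraph{The thresholds.}
For $1\le j\le s=\lfloor k/2\rfloor$, let $M_j$ be the polytope of profiles with $c_1=\dots=c_{2j-1}=0$. Write $b_J=2^{-k}\binom kJ$. The \emph{parity profile} $\pi_J=(1-(-1)^J)b_J$ has $U_\pi(\rho)=-\rho^k$, so it lies in every $M_j$. Let $a^{(j)}$ maximize $c_{2j}$ over $M_j$, and write $U_j=U_{a^{(j)}}$.

\begin{lemma}\label{lem:extremal}
\leavevmode
\begin{enumerate}
\item[(a)] If $a\in M_j$ and $a\ne a^{(j)}$, then $U_a<U_j$ on $(-1,1)\setminus\{0\}$.
\item[(b)] $a^{(s)}=\pi$.
\item[(c)] There are numbers $1>\rho_1>\dots>\rho_s=0$ such that, for each $j<s$, the polynomial $U_j(\rho)/\rho^{2j}$ is positive on $(-1,\rho_j)$ and negative on $(\rho_j,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a nonzero real vector $e=(e_0,\dots,e_k)$, put
\[
P_e(\rho)=\sum_Je_J(1-\rho)^J(1+\rho)^{k-J}=(1+\rho)^k\sum_Je_J\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^J .
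\]
Then $U_a-U_{a'}=P_{a-a'}$ and $U_a=P_{a-b}$. By Descartes' rule, the number of zeros of $P_e$ in $(-1,1)$, with multiplicity, is at most the number of sign changes of $e$. Just below $\rho=1$, the sign of $P_e$ is that of the first nonzero entry of $e$. This proves the following fact.
\begin{quote}
$(\ast)$ Suppose $\rho^{2j}$ divides $P_e$ and $e$ has at most $2j$ sign changes. Then $e$ has exactly $2j$ sign changes, and throughout $(-1,1)$ the polynomial $P_e/\rho^{2j}$ is nonzero with the sign of the first nonzero entry of $e$.
\end{quote}
Call a profile $a$ \emph{$j$-rigid} if there are no indices $1\le J_0<J_1<\dots<J_{2j}\le k$ with $a_{J_l}>0$ for all odd $l$.

\emph{Every maximizer is $j$-rigid.} Suppose $a\in M_j$ has such indices. Divisibility of $P_e$ by $\rho^{2j}$ imposes $2j$ linear conditions, so it holds for some nonzero $e$ supported on these $2j+1$ indices. By $(\ast)$, the entries $e_{J_l}$ are nonzero and alternate in sign. Take $e_{J_0}>0$. Then $e$ is negative only where $a$ is positive, and $\sum_Je_J=P_e(0)=0$. So $a+\eta e\in M_j$ for small $\eta>0$. By $(\ast)$ this profile has a larger $c_{2j}$ than $a$.

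\emph{A $j$-rigid profile $a^\ast\in M_j$ dominates all others.} Let $a\in M_j$ with $a\ne a^\ast$, and put $e=a^\ast-a$. The vector $e$ is positive only where $a^\ast$ is. By rigidity, $(e_1,\dots,e_k)$ has no subsequence of length $2j+1$ with signs $-,+,\dots,+,-$. So it has at most $2j$ sign changes, and if it has exactly $2j$, its first nonzero entry is positive. Since $e_0=0$, fact $(\ast)$ gives $(U_{a^\ast}-U_a)/\rho^{2j}>0$ on $(-1,1)$. Evaluating at $0$ shows that $a^\ast$ is the unique maximizer. This proves~(a).

The profile $\pi$ is $s$-rigid. For even $k$ there are not enough indices, and for odd $k$ we would need $J_1=2$, while $\pi_2=0$. This proves~(b).

For $j<s$, the indices $J_l=l+2$ show that $\pi$ is not $j$-rigid. Hence $c_{2j}(a^{(j)})>c_{2j}(\pi)=0$. By rigidity, $a^{(j)}-b$ has at most $2j$ sign changes on the indices $1,\dots,k$, and so at most $2j+1$ in all. Thus $U_j/\rho^{2j}$ has at most one zero in $(-1,1)$. It is positive at $0$ and equals $-1$ at $1$, so it has exactly one zero $\rho_j$, and $\rho_j\in(0,1)$. Finally, if $j+1<s$, then $a^{(j+1)}\in M_j\setminus\{a^{(j)}\}$. Part~(a) gives $U_j(\rho_{j+1})>0$, so $\rho_j>\rho_{j+1}$.
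\end{proof}

The thresholds in \cref{th:stairs} are
\[
\gamma_j=1-H\Bigl(\frac{1-\rho_j}2\Bigr).
\]
For $R\in(0,1)$, let $F_j(R)$ be the compact set of profiles $a\in M_j$ with $U_a\ge0$ on $[-R,R]$. By \cref{lem:extremal}, it is nonempty exactly when $R\le\rho_j$. We will show that the constant in \cref{th:stairs} is
\begin{equation}\label{eq:constant}
C_{k,\gamma}=2^{-k}j!\,\mu,\qquad\text{where }\ \mu=\min_{a\in F_j(R)}c_{2j}(a)\ \text{ and }\ \gamma=1-H\Bigl(\frac{1-R}2\Bigr).
\end{equation}

\begin{proof}[Proof of \cref{th:stairs}]
Define $R\in(0,1)$ from $\gamma$ as in \cref{eq:constant}, and put $R^\pm=R\pm n^{-1/2}$. For $t=\gamma n$, the binomial estimates show that \cref{lem:delta}(a) applies to $R^-$ and \cref{lem:delta}(b) applies to $R^+$. Let $a^n$ be a profile attaining $\delta_n(R^-)$. This quantity is positive by \cref{lem:small}.

\emph{Part (a).} Here $R>\rho_1$. Suppose $\delta_n(R^-)\to0$ along a subsequence. On a further subsequence $a^n\to a$, and then $V_{a^n}\to U_a$ uniformly on $[-1,1]$. So $U_a\ge0$ on $[-R,R]$. Since $U_a(0)=0$, this forces $c_1(a)=0$. Then $a\in F_1(R)$, but that set is empty. Hence $\Delta_k(n,\gamma n)=\Omega(1)$. The upper bound $2^{-k}$ holds by definition.

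\emph{Part (b).} Now $\rho_{j+1}<R<\rho_j$. Every $a\in F_j(R)$ has $c_{2j}(a)\ge0$. Equality would force $c_{2j+1}(a)=0$ and put $a$ in the empty set $F_{j+1}(R)$. So $\mu>0$. Since $2j\le k-2$, both error terms in \cref{lem:delta} are $o(n^{-j})$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\liminf_n\,n^j\delta_n(R^-)\ge j!\,\mu\qquad\text{and}\qquad\limsup_n\,n^j\delta_n(R^+)\le j!\,\mu .
\end{equation}
Both proofs use the identity
\begin{equation}\label{eq:scaled}
n^jV_a(\sigma/\sqrt n)=\sum_{i=1}^kc_i(a)\,n^{j-i/2}\,h_i(\sigma).
\end{equation}

For the first inequality, suppose $n^j\delta_n(R^-)\to\delta^\ast<\infty$ along a subsequence. By \cref{lem:small}, the numbers $c_i(a^n)n^{j-i/2}$ are bounded. Pass to a subsequence on which they converge to limits $\beta_i$ and on which $a^n\to a$. Then $c_i(a)=0$ for $i<2j$, and $\beta_i=0$ for $i>2j$. As in part~(a), $U_a\ge0$ on $[-R,R]$. So $a\in F_j(R)$ and $\beta_{2j}=c_{2j}(a)\ge\mu$. Taking limits in \cref{eq:scaled} gives
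\[
Q(\sigma):=\sum_{i=1}^{2j}\beta_i\He_i(\sigma)\ge-\delta^\ast\qquad\text{for all }\sigma\in\mathbb R .
\]
By Gauss--Hermite quadrature, the Gaussian mean of a polynomial of degree at most $2j-1$ is a convex combination of its values at the zeros of $\He_j$. The polynomial $Q-\beta_{2j}\He_j^2$ has degree at most $2j-1$, has mean $-j!\,\beta_{2j}$, and agrees with $Q$ at those zeros. Hence $\delta^\ast\ge j!\,\beta_{2j}\ge j!\,\mu$.

For the second inequality, fix $\eta>0$. We first find $a\in M_j$ such that
\begin{equation}\label{eq:interior}
c:=c_{2j}(a)\le\mu+\eta,\qquad U_a(\rho)/\rho^{2j}>0\text{ on }[-R,R],\qquad a_1,\dots,a_k>0 .
\end{equation}
Start from a profile attaining $\mu$, and mix in a small amount of $a^{(j)}$. This gives the second condition, by \cref{lem:extremal}(c). Then mix in a much smaller amount of the profile
\[
\tilde a_J=b_J\bigl(1-(-1)^J(1-J/k)\bigr).
\]
It is positive for $J\ge1$, and it lies in $M_j$ because $U_{\tilde a}(\rho)=-\rho^{k-1}(1+\rho)/2$. This gives \cref{eq:interior}.

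Expand $\He_j^2-j!=\sum_{i=1}^{2j}\tau_i\He_i$, where $\tau_{2j}=1$. The map $e\mapsto P_e$ is a linear bijection onto the polynomials of degree at most $k$. So we can define a vector $\hat a^n$ by
\[
U_{\hat a^n}(\rho)=U_a(\rho)+c\sum_{i=1}^{2j-1}\tau_i\,n^{i/2-j}(\rho^i-\rho^k).
\]
The added polynomial vanishes at $0$ and at $1$, so $\hat a^n$ has total mass $1$ and $\hat a^n_0=0$. The added polynomial also tends to zero, so $\hat a^n\to a$. Hence $\hat a^n$ is a profile for large $n$. By \cref{eq:scaled},
\[
n^jV_{\hat a^n}(\sigma/\sqrt n)=c\sum_{i=1}^{2j}\tau_ih_i(\sigma)+\sum_{i>2j}c_i(\hat a^n)\,n^{j-i/2}h_i(\sigma).
\]
For $1\le|\sigma|\le R^+\sqrt n$ and $\rho=\sigma/\sqrt n$, \cref{eq:hermite} shows that the right-hand side equals
\[
\sigma^{2j}\left(\frac{U_a(\rho)}{\rho^{2j}}+O\Bigl(\frac1{|\sigma|}\Bigr)+o(1)\right),
\]
with uniform error terms. By \cref{eq:interior}, this is positive once $|\sigma|$ exceeds some constant $L'$ and $n$ is large. For $|\sigma|\le L'$ the right-hand side converges uniformly to $c\,(\He_j(\sigma)^2-j!)\ge-c\,j!$. Thus $\limsup_nn^j\delta_n(R^+)\le j!\,(\mu+\eta)$. Letting $\eta\to0$ proves \cref{eq:goal}.
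\end{proof}

The proof of \cref{lem:extremal} makes the thresholds easy to compute, since $a^{(j)}$ is the only $j$-rigid profile in $M_j$. The profile $a^{(1)}$ is supported on $\{1,k\}$ and has mean $k/2$. So $\gamma_1=1-H(r_1)$, where $r_1\in(0,1/2)$ solves
\[
\frac k{2k-2}\,r_1(1-r_1)^{k-1}+\frac{k-2}{2k-2}\,r_1^k=2^{-k}\qquad(k\ge4).
\]
For $k\ge6$, evaluating the left-hand side at $2^{-k}$ and $2^{2-k}$ places $r_1$ between these two points. Hence $\gamma_1=1-\Theta(k2^{-k})$. For $k=4$ we get $U_1(\rho)=\rho^2(6-8\rho-\rho^2)/3$ and $\rho_1=\sqrt{22}-4$. For $k=6$, the profile $a^{(2)}$ puts masses $\frac15,\frac12,\frac14,\frac1{20}$ on $J=1,3,4,6$. Then $(1-\rho_2)/(1+\rho_2)$ is the positive root of $11x^2+14x-5$, which gives $\gamma_2\approx0.230$.

\paragraph{Subexponentially many samples.}
The dependence on parity in \cref{th:subexp} comes from the following consequence of $a_2\ge0$.

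\begin{lemma}\label{lem:positive}
Every profile satisfies $c_{k-1}\le\frac k2\sum_{i=1}^{k-2}|c_i|$.
\end{lemma}
\begin{proof}
Let $y$ be as in \cref{sec:reduction}. Let $\kappa_i(J)$ be the average of $y_1\cdots y_i$ over all sign vectors with exactly $J$ entries $-1$. Fourier inversion for the distribution of $y$ gives $a_J/b_J=1+\sum_ic_i\kappa_i(J)$. Since $a_0=0$ and $\kappa_i(0)=1$,
\[
0\le\frac{a_2}{b_2}-\frac{a_0}{b_0}=\sum_{i=1}^kc_i\bigl(\kappa_i(2)-1\bigr).
\]
Now use $\kappa_k(2)=1$, $\kappa_{k-1}(2)=1-4/k$ and $|\kappa_i(2)|\le1$.
\end{proof}

\begin{proof}[Proof of \cref{th:subexp}]
Put $j=s-1$ and $g=k-2j$. Thus $g=2$ for even $k$ and $g=3$ for odd $k$. We claim that
\begin{equation}\label{eq:claim}
\delta_n(R)=\Theta(R^gn^{-j})\qquad\text{whenever $R=R(n)\to0$ and $R\sqrt n\to\infty$.}
\end{equation}
This implies the theorem. Indeed, since $H(\frac{1-\rho}2)\ge1-\rho^2$ and $t\ge3k\log_2n$, \cref{lem:delta}(a) applies to $R=\sqrt{t/(2n)}$. By Hoeffding's inequality, \cref{lem:delta}(b) applies to $R=2\sqrt{t/n}$. For both values $R^gn^{-j}=\Theta(t^{g/2}n^{-k/2})$, which dominates the error terms in that lemma.

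\emph{Upper bound in \cref{eq:claim}.} By \cref{eq:hermite}, there is a constant $C$ such that, for $|\rho|\le R$,
\[
|V_\pi(\rho)|=|K_k(\rho)|\le C\bigl(|\rho|^k+n^{-k/2}\bigr)\le CR^g\bigl(\rho^{2j}+n^{-j}\bigr).
\]
This settles $k=3$, where $j=0$. For $j\ge1$ we have $c_{2j}(a^{(j)})>0$. Since $R\to0$, \cref{eq:hermite,eq:scaled} give constants $c,C'>0$ such that $V_{a^{(j)}}(\rho)\ge c\rho^{2j}-C'n^{-j}$ for $|\rho|\le R$. Take $a=(1-\theta)\pi+\theta a^{(j)}$ with $\theta=CR^g/c$. The terms in $\rho^{2j}$ cancel, leaving $V_a\ge-O(R^gn^{-j})$ on $[-R,R]$.

\emph{Lower bound in \cref{eq:claim}.} Suppose that $\delta_n(R)=o(R^gn^{-j})$ along a subsequence. Let $c_i$, which depend on $n$, be the coefficients of a profile $a$ attaining $\delta_n(R)$. Since $n^{-1/2}\le R$, we have $\delta_n(R)=o(R^k)$, and \cref{lem:small} gives
\begin{equation}\label{eq:low}
c_i=o(R^{k-i})\qquad\text{for }i\le2j .
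\end{equation}
By \cref{eq:sum}, $\sum_{i>2j}c_i\to-1$. This sum has at most three terms, so $Z=\max_{i>2j}|c_i|R^i$ is at least $R^k/4$ for large $n$.

Pass to a subsequence on which $c_iR^i/Z\to\beta_i$ for all $i$. Then $\beta_i=0$ for $i\le2j$, and $\max_i|\beta_i|=1$. By \cref{eq:hermite}, $K_i(Rx)=R^i(x^i+o(1))$ uniformly for $|x|\le1$. We divide the inequality $V_a(Rx)\ge-\delta_n(R)$ by $Z$ and take limits along grid points, obtaining
\[
\sum_{i=2j+1}^k\beta_ix^i\ge0\qquad\text{on }[-1,1].
\]
The lowest power here is odd, so $\beta_{2j+1}=0$.

If $k$ is even, it follows that $\beta_k=1$. Then $c_k>0$ and $c_{k-1}=o(c_k)$. This contradicts $c_{k-1}+c_k\to-1$.

If $k$ is odd, then $\beta_{k-1}\ge|\beta_k|$, so $\beta_{k-1}=1$. Then $c_{k-1}\ge R/5$ for large $n$, and $c_{k-2}=o(c_{k-1})$. By \cref{eq:low}, we also have $c_i=o(R^3)=o(c_{k-1})$ for $i\le k-3$. This contradicts \cref{lem:positive}.
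\end{proof}

\end{document}
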